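\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\by}{\mathbf y}
\newcommand{\bff}{\mathbf f}
\newcommand{\bz}{\mathbf z}
\newcommand{\bep}{\boldsymbol\epsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\E}{E}

\title{On the leading eigenvalues of multi-lag sample auto-correlation matrices and the number of factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

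\begin{document}
\maketitle

\begin{abstract}
We study the pooling of sample auto-correlation matrices $R_\tau$ over $L$ lags in a factor model whose dimension is proportional to the sample size $n$. First, we find a deterministic equivalent, with vanishing relative error, for every leading eigenvalue of $L^{-1}\sum_\tau R_\tau R_\tau^\top$. It holds for cross-sectionally correlated non-Gaussian errors, for any mixture of factor strengths, and for growing numbers of factors and lags. It reveals two defects of plain pooling: one factor can create $L+1$ outliers, and below a fixed strength no choice of lags creates any. Second, we estimate the number $k$ of factors from the inertia of a recentred matrix. With probability tending to one the estimate does not exceed $k$, even when the lags are chosen from the data, and it equals $k$ once the weakest factor passes an explicit threshold. Here $k$ may be as large as a small constant times $n$. The threshold is exact for this estimator, and for sufficiently persistent factors it tends to zero as lags are added. Both results follow from a principle that gives the inertia of a random matrix under a deformation of large rank and arbitrary norm.
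\end{abstract}

\section{Introduction}

Let $\by_1,\dots,\by_n$ be $p$-dimensional observations from the factor model
\[
\by_i=\boldsymbol\mu+B\bff_i+\bep_i ,
\]
where $\{\bff_i\}$ is an unobserved $k$-dimensional series, and the errors $\bep_i$ are independent over time and independent of the factors. Any use of the model begins with an estimate of $k$. Bai and Ng \cite{BN} obtained one from the sample covariance matrix. Fan, Guo and Zheng \cite{FGZ} used the sample correlation matrix, which does not depend on the units of the variables. Lam and Yao \cite{LY} used the auto-covariance matrices of several lags, whose population versions do not involve the error covariance. Long, Li and Lin \cite{LLL} proposed to combine the last two ideas. They asked whether the auto-correlation matrices of different lags, taken together, improve the inference on $k$. We answer this question when $p$ and $n$ are of the same order.

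With indices read modulo $n$, the lag-$\tau$ sample auto-covariance and auto-correlation matrices are
\[
S_\tau=\frac1{n-1}\sum_{i=1}^n(\by_i-\bar\by)(\by_{i+\tau}-\bar\by)^\top,\qquad
R_\tau=[\diag S_0]^{-1/2}S_\tau[\diag S_0]^{-1/2}.
\]
Let $\cL$ be a set of $L\ge1$ nonzero residues modulo $n$, so that negative lags are allowed. The standard way to pool these lags is through
\[
R^*_{\cL}=\frac1L\sum_{\tau\in\cL}R_\tau R_\tau^\top .
\]
The population version of $R^*_\cL$ has rank at most $k$, and one hopes to read $k$ from the eigenvalues that leave the bulk.

Much is known when there are no factors. Li, Pan and Yao \cite{LPY} found the limiting singular value distribution of one auto-covariance matrix, and Wang and Yao \cite{WY} found the limit of its largest singular value. Both results were carried over to $R_\tau$ in \cite{LLL}. Bhattacharjee and Bose \cite{BB} obtained the limiting spectral distribution of symmetric polynomials in a fixed number of auto-covariance matrices.

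In the presence of factors, most work assumes that their strengths diverge. Lam and Yao \cite{LY} bounded the orders of the leading eigenvalues. Zhang, Pan, Yao and Zhou \cite{ZPYZ} and Qiao, Wang, Yao and Zhang \cite{QWYZ} treated two levels of diverging strength, and Bi, Han, Nie and Yang \cite{BHNY} proved a central limit theorem for diverging spikes. The closest result to ours is the phase transition of Li, Wang and Yao \cite{LWY}. It concerns one lag, a fixed number of independent factors of bounded strength, and errors with scalar covariance. Related finite-rank problems were studied by Tieplova and Loubaton \cite{TL}, who observed that the outliers of a past--future auto-covariance matrix need not match the rank of the signal, and by Mergny and Zdeborov\'a \cite{MZ} for cross-covariance matrices with independent noises.

We prove two theorems. Theorem~\ref{t:eig} locates all leading eigenvalues of $R^*_\cL$. The factors can have any dynamics and any strengths, the error components can be correlated, and $k$ and $L$ can grow. It shows that the number of outliers is not a consistent estimator of $k$. It also shows that, for a factor of bounded strength with decaying auto-correlations, pooling very many lags only reproduces the phase transition of principal component analysis. Theorem~\ref{t:count} gives a different way to combine the lags, which produces no spurious factors. It recovers $k$ for arbitrary mixtures of strengths, and $k$ may grow linearly in $n$. For sufficiently persistent factors it works at arbitrarily small strength.

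The proofs count eigenvalues through the inertia of a matrix that is linear in the data. We switch on the errors continuously and show that no eigenvalue crosses zero. Deformation arguments of this kind go back to Bai and Silverstein \cite{BS}. Our probabilistic input is the sharp matrix concentration theory of Bandeira, Boedihardjo and van Handel \cite{BBH} and Brailovskaya and van Handel \cite{BH}, which was applied to other spiked models in \cite{BCSH}. We combine it with a Fock space factorization of the type used by Lehner \cite{Le}. The recentring in our estimator is in the spirit of the Bethe Hessian \cite{SKZ}. See also \cite{DHL} for spectral methods in two-view models.

Section 2 states the results and Section 3 proves them.

\section{Main results}

\subsection{Preliminary}

For a matrix $Q$ with real spectrum, $\lambda_j(Q)$ is its $j$th largest eigenvalue. For symmetric $Q$, $n_+(Q)$ and $n_-(Q)$ are the numbers of positive and negative eigenvalues. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We condition on the factors and treat them as deterministic, so they need not be stationary. All parameters, including $k$ and $\cL$, may depend on $n$, except for the constants $M,\delta,y$ below.

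Put $N=n-1$. Let the columns of the $n\times N$ matrix $U$ be an orthonormal basis of $(1,\dots,1)^\perp$. Let $J_0$ be the cyclic shift, $(\by_1,\dots,\by_n)J_0=(\by_2,\dots,\by_n,\by_1)$, and let $J=U^\top J_0U$. Then $J$ is orthogonal and $\tr J^\tau=-1$ unless $n$ divides $\tau$. Define
\[
\av{Q}=\frac1L\sum_{\tau\in\cL}J^{-\tau}QJ^\tau,\qquad
\hat Y=N^{-1/2}[\diag S_0]^{-1/2}(\by_1,\dots,\by_n)U,\qquad W=\hat Y^\top\hat Y .
\]
Thus $R_\tau=\hat YJ^{-\tau}\hat Y^\top$ and $R^*_\cL=\hat Y\av W\hat Y^\top$. We write $\lambda_j=\lambda_j(R^*_\cL)$, with $\lambda_j=0$ for $j>p$.

Let $S^f_\tau$ be the sample auto-covariance matrices of the factors, and set
\[
D=\diag\{BS_0^fB^\top+\operatorname{cov}(\bep_1)\},\quad
\Sigma=D^{-1/2}\operatorname{cov}(\bep_1)D^{-1/2},\quad
A=N^{-1/2}D^{-1/2}B(\bff_1,\dots,\bff_n)U .
\]
So $A$ is the standardized common component, $\Sigma$ is the standardized error covariance, and $\diag(AA^\top+\Sigma)=I$. Pervasive factors change the normalization, so $\Sigma$ can be far from $I$ even when the error components are independent. The \emph{strengths} of the factors are $\theta_j=\lambda_j(AA^\top)$, $j\le k$.

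\begin{itemize}
\item \textbf{Assumption (A).} $\bep_i=T\bz_i$ for a deterministic $p\times p$ matrix $T$. The entries $z_{ji}$ of $Z=(\bz_1,\dots,\bz_n)$ are independent and real, with $\E z_{ji}=0$, $\E z_{ji}^2=1$ and $\E|z_{ji}|^{4+\delta}\le M$, where $\delta>0$. The correlation matrix of $\bep_i$ has norm at most $M$.
\item \textbf{Assumption (B).} $p/n\to y\in(0,\infty)$.
\item \textbf{Assumption (C).} $\tr\Sigma\ge p/M$.
\end{itemize}
Assumption (A) gives $\|\Sigma\|\le M$. Assumption (C) says that the errors account for a nonvanishing share of the standardized variance. The scales of the variables are unrestricted.

\subsection{Limiting behaviour of the leading eigenvalues}

For $x<1/\|\Sigma\|$ let $h(x)=N^{-1}\tr\Sigma(I-x\Sigma)^{-1}$. For $t>0$ let $x(t)\in(0,1/\|\Sigma\|)$ be the unique solution of $xh(x)=t$, and put
\[
u(t)=h(x(t)),\qquad \psi(t)=u(t)\,u(t/L)\,(1+1/t).
\]
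By Lemma~\ref{l:psi}, $\psi$ has a unique minimizer $t_*$. Put $b=\psi(t_*)$. The factors enter through
\[
P(t)=A^\top\{u(t)I-t\Sigma\}^{-1}A,\qquad
\mu_j(t)=\lambda_j\bigl[\{I+P(t)\}\{I+\av{P(t/L)}\}\bigr].
\]
At most $(L+1)k$ of the $\mu_j(t)$ differ from $1$. Define
\[
t_j=\inf\{t\in(0,t_*):\mu_j(t)>1+1/t\},\qquad \lambda_j^\circ=\psi(t_j),
\]
with $t_j=t_*$ if the set is empty.

\begin{theorem}\label{t:eig}
Suppose that Assumptions (A)--(C) hold and that
\begin{equation}\label{e:rank}
\sum_{j=1}^k\min(\theta_j,L)=o(n).
\end{equation}
Then, in probability,
\[
\max_{j\le N}\Bigl|\frac{\max(\lambda_j,b)}{\lambda_j^\circ}-1\Bigr|\to0 .
\]
If also $\limsup x(t_*)\|\Sigma\|<1$, then $\max_{j\le j_n}|\lambda_j/\lambda_j^\circ-1|\to0$ in probability for every sequence $j_n=o(n)$.
\end{theorem}

\begin{remark}
Condition \eqref{e:rank} allows arbitrary strengths when $kL=o(n)$. It allows every set of lags when $\sum_j\theta_j=o(n)$. The extra condition in the second assertion is an edge regularity condition of the type introduced by El Karoui \cite{EK}.
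\end{remark}

The formula is explicit when $\Sigma$ is close to $I$. This happens when the error components are uncorrelated and the factors explain a uniformly vanishing share of the variance of each series.

\begin{corollary}\label{c:white}
Suppose that Assumptions (A) and (B) hold and $\|\Sigma-I\|\to0$. Let $t_c$ be the positive root of $2t^3+\{1+(L+1)y\}t^2=Ly^2$, let $\mu_c=1+1/t_c$, and put
\[
\mu_j=\lambda_j\Bigl[\Bigl(I+\frac{A^\top A}{y}\Bigr)\Bigl(I+\frac{\av{A^\top A}}{y}\Bigr)\Bigr],\qquad
\Psi(\mu)=\mu\Bigl(y+\frac1{\mu-1}\Bigr)\Bigl(y+\frac1{L(\mu-1)}\Bigr).
\]
For arbitrary lag sets, $b/\Psi(\mu_c)\to1$, and $\lambda_j/\Psi(\max\{\mu_j,\mu_c\})\to1$ in probability, uniformly over $j\le j_n=o(n)$.
\end{corollary}

\begin{remark}
Outliers do not count factors. Let $k=1$ and $g=\theta_1/y$. If the sample auto-correlations of the factor vanish at the lags in $\cL$ and at their nonzero differences, then $\mu_1=1+g$ and $\mu_2=\dots=\mu_{L+1}=1+g/L$. For large $g$ there are $L+1$ outliers, and they persist under small auto-correlations. For one lag with auto-correlation $\rho$,
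\[
\sqrt{\mu_{1,2}}=\sqrt{1+g+g^2\rho^2/4}\pm g|\rho|/2 .
\]
The numbers $1/(\mu_{1,2}-1)$ are the two roots of equation (2.7) in the arXiv version of \cite{LWY}. Only the first is retained there, but the second also gives an outlier when $\mu_2>\mu_c$. For example, $y=1$, $\rho=0.3$ and $\theta_1=10$ give the edge $6.75$ and two outliers, near $28.5$ and $7.5$.
\end{remark}

\subsection{Estimation of the number of factors}

The nonzero eigenvalues of $R^*_\cL$ are those of $W\av W$. Write $m_i=N^{-1}\tr\Sigma^i$ for $i=1,2$. The errors contribute about $m_1I$ to the mean of $W$, and the extra outliers arise when this term multiplies the large eigenvalues of $\av W$. We therefore subtract slightly more than $m_1I$ from both matrices. They are then indefinite, so we count by inertia. For symmetric $N\times N$ matrices $Q,\bar Q$ put
\[
\nu(Q,\bar Q;s)=n_+\begin{pmatrix}Q&sI\\ sI&\bar Q\end{pmatrix}-N .
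\]
For $Q,\bar Q\ge0$ and $s>0$, this is the number of eigenvalues of $Q\bar Q$ above $s^2$ (Lemma~\ref{l:count}).

Choose a small tolerance $\eta>0$. With $q=\lfloor\eta^6n\rfloor$, let
\[
\hat m_1=\frac1N\sum_{j>q}\lambda_j(R_0),\qquad
\hat m_2=\Bigl|\frac1N\sum_{j>q}\lambda_j(R_0)^2-\hat m_1^2\Bigr| .
\]
The estimator is
\[
\hat k_\cL=\nu\bigl(W-\hat\kappa I,\ \av W-\hat\kappa I;\ \hat s\bigr),\qquad
\hat\kappa=\hat m_1+\eta^5,\qquad \hat s=\{(1+\eta)\hat m_2/\sqrt L\}^{1/2}.
\]
It needs the eigenvalues of $R_0$ and the inertia of one symmetric matrix of order $2N$.

Let $\Gamma_\tau=AJ^{-\tau}A^\top=D^{-1/2}BS^f_\tau B^\top D^{-1/2}$ be the noise-free version of $R_\tau$, and let
\[
\ell_j=\lambda_j\Bigl(\sum_{\tau\in\cL}\Gamma_\tau\Gamma_\tau^\top\Bigr).
\]
Define $\ell_j^{\eta}$ in the same way from the matrix $A_\eta$ obtained by capping the squared singular values of $A$ at $1/\eta$. Finally, let $r_1\ge r_2\ge\cdots$ be the sample canonical correlations between $\bff_i$ and $(\bff_{i+\tau})_{\tau\in\cL}$.

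\begin{theorem}\label{t:count}
Suppose that Assumptions (A)--(C) hold. There is $c_*=c_*(M,\delta,y)>0$ with the following property. If $n^{-c_*}\le\eta\le c_*$ and $k\le\eta^{72}n$, then with probability tending to one, simultaneously for all lag sets with $L\le1/\eta$,
\begin{equation}\label{e:main}
\#\{j:\ell_j^\eta>(1+2\eta)m_2\sqrt L\}\ \le\ \hat k_\cL\ \le\ \#\{j:\ell_j>m_2\sqrt L\}\ \le\ k ,
\end{equation}
and
\begin{equation}\label{e:cca}
\hat k_\cL\le\#\{j:r_j>\eta^7\}.
\end{equation}
\end{theorem}

Since the bounds are simultaneous, we may take any family of lag sets with $L\le1/\eta$ and use $\hat k=\max_\cL\hat k_\cL$. On the event in the theorem, enlarging the family can only move $\hat k$ towards $k$.

\begin{corollary}\label{c:cons}
In the setting of Theorem~\ref{t:count}, let $\theta_k>0$ and $C_\tau=(S_0^f)^{-1/2}S^f_\tau(S_0^f)^{-1/2}$. If some set $\cL$ in the family satisfies
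\[
\min(\theta_k,1/\eta)^2\ \lambda_k\Bigl(\sum_{\tau\in\cL}C_\tau C_\tau^\top\Bigr)>(1+2\eta)\,m_2\sqrt L ,
\]
then $\Pr(\hat k=k)\to1$.
\end{corollary}

\begin{remark}
Only the smallest strength appears in Corollary~\ref{c:cons}. The others may be bounded, pervasive, or diverge at unrelated rates. When $\theta_1\le1/\eta$ we have $\ell_j^\eta=\ell_j$, so \eqref{e:main} identifies the threshold of the estimator up to the factor $1+2\eta$. A fixed $\eta$ allows $k$ to grow linearly in $n$. By \eqref{e:cca}, common components that are uncorrelated with all the lagged factors, up to a sampling error below $\eta^7$, are not counted, however strong they are. The powers of $\eta$ come from crude estimates and are not meant as a guide to finite-sample tuning.
\end{remark}

\subsection{Comparison with sample correlation matrix}

At lag zero, with uncorrelated errors of unit variance, a factor of strength $\theta$ creates an outlier exactly when $\theta>\sqrt y$. The outlier tends to $(1+\theta)(1+y/\theta)$ \cite{BaS}. We compare the two ways of using lags with this benchmark.

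\begin{proposition}\label{p:comp}
In the setting of Corollary~\ref{c:white}, let $k=1$ and $\theta_1\to\theta\in(0,\infty)$. Suppose that the sample auto-correlation of the factor at each fixed lag $\tau$ tends to $\rho_\tau$. The following limits hold in probability.
\begin{enumerate}
\item[(i)] If $\theta\le y\{(1+y^{-1/2})^{1/2}-1\}$, then $\lambda_1/b\to1$ for every sequence of lag sets.
\item[(ii)] Let $\rho_\tau\to0$ as $\tau\to\infty$, and let $\cL=\{1,\dots,L\}$ with $L\to\infty$. Then $\lambda_1/y\to(1+\theta)(1+y/\theta)$ if $\theta>\sqrt y$, and $\lambda_1/y\to(1+\sqrt y)^2$ otherwise.
\item[(iii)] Let $\eta=1/\log n$. For fixed $\cL$, $\hat k_\cL\to1$ if $\theta^2\sum_{\tau\in\cL}\rho_\tau^2>y\sqrt L$, and $\hat k_\cL\to0$ under the opposite strict inequality. If $\sup_LL^{-1/2}\sum_{\tau=1}^L\rho_\tau^2=\infty$, then $\max_{L\le\log n}\hat k_{\{1,\dots,L\}}\to1$ for every $\theta>0$.
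\end{enumerate}
\end{proposition}

Thus plain pooling has a positive floor, and with many lags its threshold returns to that of lag zero. The recentred count has no such floor. It finds a seasonal factor, or a long-memory factor with $\rho_\tau\asymp\tau^{-\alpha}$ and $\alpha<1/4$, at every positive strength. For an AR(1) factor with coefficient $0.9$, the lags $\pm1,\dots,\pm6$ bring the threshold below $0.76\sqrt y$. For weakly dependent factors the threshold exceeds $\sqrt y$, because the estimator treats the error correlation as unknown and responds only to serial dependence. We do not claim that the threshold is optimal among all procedures.

\section{Proofs}

Throughout, $n$ is large, and $c,C$ are positive constants that depend only on $M,\delta,y$. In particular they do not depend on $\cL$ or on the factors. We first express both counting problems as the inertia of a matrix that is linear in the data. We then compare that inertia with a deterministic one.

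\subsection{Linearization}

For a $p\times N$ matrix $Y$, let $Y_\cL$ be the $Lp\times N$ matrix that stacks the blocks $L^{-1/2}YJ^\tau$, $\tau\in\cL$, and let $Y_\oplus=Y\oplus Y_\cL$. For symmetric matrices $F,\bar F$ of order $p$ and $\Theta$ of order $2$, put
\[
\cE(Y)=\begin{pmatrix}0&Y_\oplus\\ Y_\oplus^\top&0\end{pmatrix},\qquad
[F,\bar F,\Theta]=F\oplus(I_L\otimes\bar F)\oplus(\Theta\otimes I_N),\qquad
K=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
The first two matrices have order $d=(L+1)p+2N\le Cn^2$. Note that $\|\cE(Y)\|=\|Y\|$, $\|\cE(Y)\|_F=2\|Y\|_F$ and $\rank\cE(Y)\le2(L+1)\rank Y$.

\begin{lemma}\label{l:count}
Let $F,\bar F>0$, $s>0$ and $\Theta=\diag(\alpha,\bar\alpha)+sK$. Then
\[
n_-\bigl([F,\bar F,\Theta]+\cE(Y)\bigr)-N=\nu\bigl(Y^\top F^{-1}Y-\alpha I,\ \av{Y^\top\bar F^{-1}Y}-\bar\alpha I;\ s\bigr).
\]
The function $\nu$ is nondecreasing in its matrix arguments. If $Q,\bar Q\ge0$, then $\nu(Q,\bar Q;s)=\#\{j:\lambda_j(Q\bar Q)>s^2\}$.
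\end{lemma}

\begin{proof}
The inertia of a symmetric matrix is the sum of the inertias of an invertible diagonal block and of its Schur complement. Eliminating $F\oplus(I_L\otimes\bar F)$ gives the first identity, since the sign of $s$ does not affect $\nu$. Monotonicity is clear. For the last claim put $O=Q^{1/2}\oplus\bar Q^{1/2}$, and eliminate each diagonal block of $\bigl(\begin{smallmatrix}I&O\\O&sK\otimes I\end{smallmatrix}\bigr)$ in turn. This gives $\nu(Q,\bar Q;s)=n_+\{O(K\otimes I)O-sI\}$, which is the number of singular values of $Q^{1/2}\bar Q^{1/2}$ above $s$.
\end{proof}

From now on, $X=N^{-1/2}D^{-1/2}TZU$, $Y=A+X$ and $\Delta=\diag(YY^\top)$, so that $\hat Y=\Delta^{-1/2}Y$. Write $\cE(X)=\sum_\alpha z_\alpha E_\alpha$, where $\alpha$ runs over the entries of $Z$, and define the positive linear map
\[
\cS(V)=\E\{\cE(X)V\cE(X)\}=\sum_\alpha E_\alpha VE_\alpha .
\]
For real numbers $w_\alpha$,
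\begin{equation}\label{e:v}
\Bigl\|\sum_\alpha w_\alpha E_\alpha\Bigr\|_F^2\le\frac{4M}N\sum_\alpha w_\alpha^2 .
\end{equation}
By duality, $\sum_\alpha(v^\top E_\alpha w)^2\le4M/N$ for unit vectors $v,w$. Hence $\|\cS(ww^\top)\|\le4M/N$, and for symmetric $V$,
\begin{equation}\label{e:low}
\|\cS(V)\|\le C\|V\|\rank(V)/n .
\end{equation}

We have $\E XQX^\top=N^{-1}(\tr Q)\Sigma$ and $\E X^\top FX=N^{-1}\tr(F\Sigma)I$. Since $\tr J^\tau=-1$ at nonzero lags, $\E XX_\cL^\top$ and $\E X_\cL X_\cL^\top-L^{-1}I_L\otimes\Sigma$ have norm at most $M/N$. Therefore
\begin{equation}\label{e:S0}
\|(\cS-\cS_0)[F,\bar F,\Theta]\|\le\frac{C\|\Theta\|}n,\qquad
\cS_0[F,\bar F,\Theta]:=\Bigl[\Theta_{11}\Sigma,\ \frac{\Theta_{22}}L\Sigma,\ \frac1N\diag(\tr F\Sigma,\tr\bar F\Sigma)\Bigr].
\end{equation}
In particular $\|\cS(I)\|\le C$.

We use the sharp matrix concentration theorem of \cite[Section 2.3.2]{BH}. In the following statement, their parameter $\sigma_*$ has been replaced by its upper bound $v$.

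\begin{lemma}[Brailovskaya and van Handel]\label{l:BH}
Let $H=H'+\sum_\alpha\xi_\alpha E_\alpha$, where $H',E_\alpha$ are any deterministic symmetric matrices of order $d$, and the $\xi_\alpha$ are independent with mean $0$ and variance $1$. Let $H_{\rm free}=H'\otimes1+\sum_\alpha E_\alpha\otimes s_\alpha$, where the $s_\alpha$ are free standard semicircular elements. Let $\sigma^2=\|\sum_\alpha E_\alpha^2\|$, let $v^2$ be the norm of the covariance matrix of the entries of $H$, and suppose $\|\xi_\alpha E_\alpha\|\le R$ almost surely. For $z\ge0$, with probability at least $1-2de^{-z}$, every eigenvalue of $H$ lies within a universal constant times
\[
(v\sigma)^{1/2}(\log d)^{3/4}+vz^{1/2}+R^{1/3}\sigma^{2/3}z^{2/3}+Rz
\]
of the spectrum of $H_{\rm free}$.
\end{lemma}

This bound does not involve $H'$. For our matrices $E_\alpha$ we have $\sigma\le C$, and $v\le Cn^{-1/2}$ by \eqref{e:v}.

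\begin{lemma}\label{l:trunc}
There are $c_1\in(0,1/2)$ and independent variables $\tilde z_\alpha$, with mean $0$, variance $1$ and $|\tilde z_\alpha|\le3n^{1/2-c_1}$, such that the following holds. If $\tilde X$ is formed from them as $X$ is from $Z$, then the event
\[
\Omega=\{\|X-\tilde X\|+\|\Delta-I\|\le n^{-c_1},\ \|X\|\le C\}
\]
has probability tending to one. This event does not depend on $\cL$.
\end{lemma}

\begin{proof}
Choose $c_1>0$ with $(4+\delta)(1/2-c_1)>2$. Then also $(2+\delta)(1/2-c_1)>1$ and $c_1(2+\delta/2)<\delta/4$. Obtain $\tilde z_\alpha$ by truncating $z_\alpha$ at $n^{1/2-c_1}$, centring and rescaling. With probability tending to one no entry is truncated. Truncation changes the means and variances by $O(1/n)$. Hence $\|Z-\tilde Z\|_F=O_P(1)$ and $\|X-\tilde X\|=O_P(n^{-1/2})$. The free model of $\cE(\tilde X)$ has norm at most $2\sigma$, so Lemma~\ref{l:BH} bounds $\|\tilde X\|$ and hence $\|X\|$.

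The $j$th row of $X$ is $N^{-1/2}\xi^\top U$, where the $\xi_i$ are independent and centred with variance $\Sigma_{jj}\le1$. By Rosenthal's inequality their moments of order $4+\delta$ are bounded. Let $a^\top$ be the $j$th row of $A$. Since $\|a\|^2+\Sigma_{jj}=1$,
\[
\Delta_{jj}-1=\frac1N\sum_i(\xi_i^2-\Sigma_{jj})-\frac{n\bar\xi^{\,2}-\Sigma_{jj}}N+\frac2{\sqrt N}\,\xi^\top Ua .
\]
Rosenthal's inequality gives $\E|\Delta_{jj}-1|^{2+\delta/2}\le Cn^{-1-\delta/4}$. Markov's inequality and a union bound over $j$ finish the proof.
\end{proof}

\subsection{Inertia principle}

The next proposition is the main tool. It puts no bound on the norm of the deformation $H_1$.

\begin{proposition}\label{p:inertia}
There is a constant $c_0>0$ such that the following holds for $n^{-c_0}\le\eps\le c_0$. Let $H_0,H_1,V$ be deterministic symmetric matrices of order $d$, let $G_0=H_0^{-1}$, and suppose that
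\[
\|G_0\|\le\eps^{-1},\qquad 0\le V\le\eps^{-1}I,\qquad \cS(G_0VG_0)\le V-2I,\qquad \rank H_1\le\eps^7n .
\]
Then, with probability at least $1-\exp(-n^{c_0})$, every symmetric $H$ with
\[
\|H-H_0-\cS(G_0)-H_1-\cE(\tilde X)\|\le\eps^5
\]
satisfies $n_-(H_0+H_1+\eps I)\le n_-(H)\le n_-(H_0+H_1-\eps I)$.
\end{proposition}

\begin{proof}
\emph{Step 1: opening a gap.} Let $r=\rank H_1$. The matrix $H_0+H_1$ has at most $r$ eigenvalues in $(-\eps,\eps)$. Otherwise their eigenspace would contain a unit vector $v\in\ker H_1$, and $\|H_0v\|<\eps$. Let $H_+$ and $H_-$ be obtained by moving these eigenvalues to $\eps$ and to $-\eps$, respectively. Then $H_-\le H_0+H_1\le H_+$, and
\[
n_-(H_+)\ge n_-(H_0+H_1+\eps I),\qquad n_-(H_-)=n_-(H_0+H_1-\eps I).
\]
Fix a sign and put $G=H_\pm^{-1}$. Then $\|G\|\le\eps^{-1}$ and $\rank(G-G_0)\le2r$. By \eqref{e:low},
\[
\|\cS(G-G_0)\|\le C\eps^6,\qquad \|\cS(GVG-G_0VG_0)\|\le C\eps^4\le1 .
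\]
The positive map $\Phi(Q)=\cS(GQG)$ therefore satisfies $\Phi(V)\le V-I\le(1-\eps)V$. The hypotheses imply $V\ge I$, so
\begin{equation}\label{e:Phi}
\|\Phi^m(I)\|\le(1-\eps)^m/\eps,\qquad m\ge0 .
\end{equation}

\emph{Step 2: a path whose free model is invertible.} For $w\in[0,1]$ let
\[
H^w=G^{-1}+w^2\cS(G)+w\,\cE(\tilde X).
\]
Realize the semicircular elements as $s_\alpha=a_\alpha+a_\alpha^*$, where the $a_\alpha$ are the creation operators on the full Fock space, so that $a_\alpha^*a_\beta=\delta_{\alpha\beta}$. Put $\mathfrak a=\sum_\alpha E_\alpha\otimes a_\alpha$ and identify a matrix $Q$ with $Q\otimes1$. Then $\mathfrak a^*Q\mathfrak a=\cS(Q)$. Consequently
\[
H^w_{\rm free}=(1+wG\mathfrak a)^*\,G^{-1}\,(1+wG\mathfrak a),\qquad
\{(G\mathfrak a)^m\}^*(G\mathfrak a)^m=\Phi^m(I).
\]
By \eqref{e:Phi}, the Neumann series for $(1+wG\mathfrak a)^{-1}$ converges and has norm at most $2\eps^{-3/2}$. Hence $\|(H^w_{\rm free})^{-1}\|\le4\eps^{-4}$ for all $w\in[0,1]$.

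\emph{Step 3: no eigenvalue crosses zero.} Apply Lemma~\ref{l:BH}, with $R\le Cn^{-c_1}$ and $z=2n^{c_0}$, at each $w\in[0,1]$ that is a multiple of $n^{-2}$. If $c_0$ is small, the error there is at most $\eps^5$ and the total failure probability is at most $\exp(-n^{c_0})$. The path is Lipschitz with constant $Cn$, because the $\tilde z_\alpha$ are bounded. So outside the failure event, all eigenvalues of all the matrices $H^w$ have modulus at least $\eps^4/8$. By continuity, $n_-(H^1)=n_-(H^0)=n_-(H_\pm)$.

The matrix $H'_\pm=H-(H_0+H_1)+H_\pm$ is within $\eps^5+C\eps^6<\eps^4/8$ of $H^1$. Thus $n_-(H'_\pm)=n_-(H_\pm)$. Since $H'_-\le H\le H'_+$, the result follows.
\end{proof}

We now specialize to block matrices. Let $H_0=[F,\bar F,\Theta]$ with $F,\bar F>0$ and $\Theta^{-1}=(g_{ij})$, and set
\[
\beta=\frac1N\tr(F^{-1}\Sigma)^2,\qquad \bar\beta=\frac1{NL}\tr(\bar F^{-1}\Sigma)^2,\qquad
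\Xi=\begin{pmatrix}\beta g_{11}^2&\beta g_{12}^2\\ \bar\beta g_{12}^2&\bar\beta g_{22}^2\end{pmatrix}.
\]
For $\Lambda\ge1$, call $H_0$ \emph{$\Lambda$-stable} if $\|H_0^{-1}\|\le\Lambda$, $\Xi_{11}<1$, $\Xi_{22}<1$ and $\det(I-\Xi)\ge1/\Lambda$.

\begin{lemma}\label{l:sample}
After decreasing $c_0$, the following holds. Let $H_0$ be deterministic and $\Lambda$-stable, and let $n^{-c_0}\le\eps\le\min(c_0,\Lambda^{-10})$. Then a matrix $V$ as in Proposition~\ref{p:inertia} exists.

Suppose in addition that $\cE(A)$ is within $\eps^6$ in norm of a symmetric matrix of rank at most $\eps^7n$. On $\Omega$, outside an event of probability $\exp(-n^{c_0})$, the following implications hold for all symmetric $\hat\Theta$ of order $2$, where $\hat H=[I,I,\hat\Theta]+\cE(\hat Y)$:
\begin{align*}
[I,I,\hat\Theta]\ge H_0+\cS_0(H_0^{-1})&\quad\Longrightarrow\quad n_-(\hat H)\le n_-(H_0+\cE(A)-2\eps I),\\
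[I,I,\hat\Theta]\le H_0+\cS_0(H_0^{-1})&\quad\Longrightarrow\quad n_-(\hat H)\ge n_-(H_0+\cE(A)+2\eps I).
\end{align*}
\end{lemma}

\begin{proof}
Let $G_0=H_0^{-1}$ and $\Phi_0(Q)=\cS_0(G_0QG_0)$. This positive map has norm at most $C\Lambda^2$. Direct calculation gives
\[
\Phi_0^2[0,0,\diag v]=[0,0,\diag(\Xi v)],\qquad \Phi_0[I,I,0]=[0,0,\diag v_0],\quad \|v_0\|\le C\Lambda^2 .
\]
The nonnegative matrix $\Xi$ has spectral radius below $1$ and entries at most $C\Lambda^4$. So $\|(I-\Xi)^{-1}\|\le C\Lambda^5$, and
\[
V:=3\sum_{m\ge0}\Phi_0^m(I)=3[I,I,0]+3(\mathrm{id}+\Phi_0)\bigl[0,0,\diag\{(I-\Xi)^{-1}(v_0+(1,1)^\top)\}\bigr]
\]
has norm at most $C\Lambda^9\le1/\eps$. Also $V\ge0$ and $\Phi_0(V)=V-3I$. By \eqref{e:S0}, $\cS(G_0VG_0)\le V-2I$.

The matrix $\hat H$ is congruent to $[\Delta,\Delta,\hat\Theta]+\cE(Y)$. In the two cases, this matrix is respectively at least and at most
\[
H=H_0+\cS_0(G_0)+[\Delta-I,\Delta-I,0]+\cE(A)+\cE(X).
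\]
Apply Proposition~\ref{p:inertia} to $H$, with $H_1$ the low-rank approximation of $\cE(A)$. On $\Omega$ the error is at most $\eps^6+n^{-c_1}+C\Lambda/n\le\eps^5$.
\end{proof}

\subsection{Proof of Theorem \ref{t:eig}}

For $t>0$ write $x=x(t)$, $u=u(t)$, $\bar x=x(t/L)$, $\bar u=u(t/L)$ and $s=\psi(t)^{1/2}$. Put
\[
H_0(t)=[I-x\Sigma,\ I-\bar x\Sigma,\ sK-\diag(u,\bar u)],\qquad H(t)=H_0(t)+\cE(A).
\]
Since $t=xu$, we have $A^\top(I-x\Sigma)^{-1}A=uP(t)$. Lemma~\ref{l:count} gives
\begin{equation}\label{e:counts}
\begin{split}
n_-(H(t))-N&=\#\{j:\mu_j(t)>1+1/t\}=:\mathcal N(t),\\
n_-([I,I,sK]+\cE(\hat Y))-N&=\#\{j:\lambda_j>\psi(t)\}.
\end{split}
\end{equation}

\begin{lemma}\label{l:psi}
The function $\psi$ decreases strictly from $\infty$ to $b$ on an interval $(0,t_*]$ and increases strictly afterwards. Both $t_*$ and $b$ lie in $[c,C]$. Let $0<\gamma\le1/2$ and $0<t\le(1-\gamma)t_*$. Then:
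\begin{enumerate}
\item[(a)] $b+c\gamma^2\le\psi((1-\gamma)t_*)\le b/(1-\gamma)$.
\item[(b)] $H_0(t)$ is $(C/\gamma)$-stable, and $H_0(t)+\cS_0(H_0(t)^{-1})=[I,I,sK]$.
\item[(c)] If $0<t'<t$, $r=\{\psi(t')/\psi(t)\}^{1/2}$ and $\kappa=c\gamma(1-1/r)$, then
\[
n_-(H(t'))\le n_-(H(t)+\kappa I),\qquad n_-(H(t')-\kappa I)\le n_-(H(t)).
\]
\end{enumerate}
In particular, $\mathcal N$ is nondecreasing on $(0,t_*)$.
\end{lemma}

\begin{proof}
Let $e=e(t)=xh'(x)/h(x)$ and $\bar e=e(t/L)$. The number $e$ is the mean of the distribution on $m=0,1,\dots$ with weights proportional to $x^m\tr\Sigma^{m+1}$. So it increases with $t$, starting from $0$. From $t=xh(x)$ we get $d\log x/d\log t=1/(1+e)$, and hence
\begin{equation}\label{e:chi}
\chi(t):=-\frac{d\log\psi}{d\log t}=\frac1{1+t}-\frac e{1+e}-\frac{\bar e}{1+\bar e}
=\frac{(1-te)(1-t\bar e)-(1+t)^2e\bar e}{(1+t)(1+e)(1+\bar e)} .
\end{equation}
Thus $\chi$ decreases strictly from $1$ and has a single zero $t_*$. On $(0,t_*]$ we have $e/(1+e)<1/(1+t)$, so $t\bar e\le te<1$.

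By the Cauchy--Schwarz inequality, $te=x^2h'(x)\ge t^2N/p$. So $t_*\le(p/N)^{1/2}$. By Assumption (C), $u\ge h(0)\ge c$. Hence $x\le Ct$, and $e\le Ct$ for small $t$, which gives $t_*\ge c$. For $t\le t_*$ it follows that
\[
1\ge\chi(t)\ge\frac1{1+t}-\frac1{1+t_*}\ge c(t_*-t).
\]
Since $b\ge c$, integration gives (a). Moreover $d\log x/d\log t\ge t/(1+t)$ on $(0,t_*]$. So for $t\le(1-\gamma)t_*$,
\begin{equation}\label{e:gap}
x(t)\|\Sigma\|\le\frac{x(t)}{x(t_*)}\le\frac{1+t}{1+t_*}\le1-c\gamma .
\end{equation}
In particular $b\le\psi(t_*/2)\le C$.

For (b), use $s^2-u\bar u=u\bar u/t$. The inverse of $sK-\diag(u,\bar u)$ has entries
\[
g_{11}=t/u=x,\qquad g_{22}=t/\bar u=L\bar x,\qquad g_{12}^2=t(1+t)/(u\bar u),
\]
all of which are bounded. The identity in (b) now follows from the definition of $\cS_0$, and $\|H_0(t)^{-1}\|\le C/\gamma$ by \eqref{e:gap}. Further, $\Xi_{11}=te$, $\Xi_{22}=t\bar e$ and $\Xi_{12}\Xi_{21}=(1+t)^2e\bar e$. By \eqref{e:chi}, $\det(I-\Xi)\ge\chi(t)\ge c\gamma$.

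For (c), congruence by $[r^{1/2}I,r^{1/2}I,r^{-1/2}I]$ leaves $\cE(A)$ unchanged and turns $H_0(t')$ into
\[
\bigl[r\{I-x(t')\Sigma\},\ r\{I-x(t'/L)\Sigma\},\ sK-r^{-1}\diag\{u(t'),u(t'/L)\}\bigr].
\]
The functions $x(\cdot)$ and $u(\cdot)$ are increasing. By \eqref{e:gap} and $u,\bar u\ge c$, this matrix is at least $H_0(t)+\kappa I$. In the same way, the inverse congruence turns $H_0(t)$ into a matrix that is at most $H_0(t')-\kappa I$.
\end{proof}

\begin{proof}[Proof of the first assertion of Theorem~\ref{t:eig}]
Split the singular value decomposition as $A=A_1+A_2$, according to whether $\theta_j>L$ or $\theta_j\le L$. By \eqref{e:rank}, $L\rank A_1=o(n)$ and $\|A_2\|_F^2=o(n)$. It follows that each of $A$, $A_\cL$ and $\cE(A)$ is the sum of a matrix of rank $o(n)$ and a matrix of norm $o(1)$. For $\cE(A)$ both can be taken symmetric. So the rank condition of Lemma~\ref{l:sample} holds for every fixed $\eps$.

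Fix a small $\gamma>0$, and let $\lambda\ge(1+\gamma)b/(1-\gamma)$ be deterministic. Let $t_-<t<t_+$ be the points of $(0,t_*)$ at which $\psi$ equals $(1+\gamma)\lambda$, $\lambda$ and $\lambda/(1+\gamma)$. By Lemma~\ref{l:psi}(a), $t_+\le(1-\gamma)t_*$. Apply Lemma~\ref{l:sample} to $H_0(t)$, with $\hat\Theta=sK$ and with $\eps$ a small constant depending on $\gamma$. By Lemma~\ref{l:psi}(c) and \eqref{e:counts},
\[
\mathcal N(t_-)\le\#\{j:\lambda_j>\lambda\}\le\mathcal N(t_+)
\]
on $\Omega$, outside an event of probability $\exp(-n^{c_0})$.

By monotonicity, $\mathcal N<j$ on $(0,t_j)$ and $\mathcal N\ge j$ on $(t_j,t_*)$. The choice $\lambda=(1+\gamma)\lambda_j^\circ/(1-\gamma)$ therefore gives $\lambda_j\le\lambda$. The choice $\lambda=\lambda_j^\circ/(1+2\gamma)$ gives $\lambda_j>\lambda$ whenever this $\lambda$ is in the permitted range. When it is not, $\lambda_j^\circ\le(1+C\gamma)b$. A union bound over these at most $2N$ values shows that the maximum in the theorem is at most $C\gamma$, with probability tending to one.
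\end{proof}

\begin{proof}[Proof of the second assertion]
It suffices to prove $\lambda_{j_n}\ge b-o_P(1)$. The numbers $\lambda_j^{1/2}$ are the singular values of $\hat Y\hat Y_\cL^\top$. On $\Omega$ they agree with those of $YY_\cL^\top$ up to a factor $1+o(1)$. By the decomposition above, $YY_\cL^\top-XX_\cL^\top$ is the sum of a matrix of rank $o(n)$ and a matrix of norm $o_P(1)$. So it is enough to prove the claim, for every sequence $j_n=o(n)$, for the eigenvalues $\lambda_j^X$ of $X\av{X^\top X}X^\top$.

Fix $\gamma$, let $t\le(1-\gamma)t_*$, and put $H=[I,I,sK]+\cE(X)$ and $G_0=H_0(t)^{-1}$. Let $\eps$ be a small constant. Apply Proposition~\ref{p:inertia} with $H_1=0$ to $H\pm\eps^6I$. With probability tending to one, $H$ is invertible and $n_-(H)=N$, which means $\lambda_1^X<\psi(t)$. Hence $\lambda_1^X\le b+o_P(1)$.

For an invertible symmetric $Q$ and $\vartheta>0$, Schur complements give
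\[
n_-(Q-\vartheta vv^\top)=n_-(Q)+1\{\vartheta\,v^\top Q^{-1}v>1\}.
\]
Let $v$ be one of the first $p$ coordinate vectors, so that $v^\top G_0v\ge1$. Apply Proposition~\ref{p:inertia} to $H+H_1$, with $H_1=-\vartheta vv^\top$ and $1/\vartheta=v^\top G_0v\pm\sqrt\eps$. Since $\|(H_0(t)\pm\eps I)^{-1}-G_0\|<\sqrt\eps$, we obtain $|v^\top(H^{-1}-G_0)v|\le\sqrt\eps$. By a union bound this holds for all these $v$ at once. The upper left $p\times p$ block of $H^{-1}$ is $\{I-X\av{X^\top X}X^\top/\psi(t)\}^{-1}$, and that of $G_0$ is $(I-x\Sigma)^{-1}$. Taking traces, and recalling that $\eps$ is arbitrary, we get
\begin{equation}\label{e:T}
\frac1N\sum_{j=1}^p\frac{\lambda_j^X}{\psi(t)-\lambda_j^X}=t+o_P(1).
\end{equation}

Now let $t'=(1-\gamma)t_*$ and $t''=(1-2\gamma)t_*$. Under the regularity condition, the second derivative of $\psi$ is bounded on $[t_*/2,t_*]$. So $b+c\gamma^2\le\psi(t')\le\psi(t'')\le b+C'\gamma^2$, with $C'$ independent of $\gamma$ and $n$. Fix $\zeta>0$ and subtract \eqref{e:T} at $t''$ from \eqref{e:T} at $t'$. The first $j_n$ terms contribute $o_P(1)$. On the event $\{\lambda_{j_n}^X\le b-\zeta\}$ we find
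\[
\gamma t_*\le CC'\gamma^2/\zeta^2+o_P(1).
\]
Taking $\gamma$ small in terms of $\zeta$ shows that the probability of this event tends to zero.
\end{proof}

\subsection{Proof of Theorem \ref{t:count}}

Take $c_*\le c_0/10$, small enough for the inequalities below.

\begin{lemma}\label{l:mom}
With probability tending to one, $|\hat m_1-m_1|+|\hat m_2-m_2|\le C\eta^6$.
\end{lemma}

\begin{proof}
We have $k\le q$, and $\lambda_{j+k}(XX^\top)\le\lambda_j(YY^\top)\le\lambda_{j-k}(XX^\top)$ for $j>k$, where eigenvalues of index above $p$ are zero. Also $R_0=\Delta^{-1/2}YY^\top\Delta^{-1/2}$. So on $\Omega$,
\[
\frac1N\sum_{j>q}\lambda_j(R_0)^i=\frac1N\tr(XX^\top)^i+O(\eta^6),\qquad i=1,2 .
\]
Removing the centring adds to $XX^\top$ a rank-one matrix of norm $O_P(1)$. Hence we may compute the traces from the Gram matrix with entries $w_{ab}=N^{-1}\bz_a^\top T^\top D^{-1}T\bz_b$. We have $\E w_{aa}=m_1$ and $\operatorname{Var}w_{aa}=O(n^{-1})$. For $a\ne b$ we have $\E w_{ab}^2=m_2/N$ and $\E w_{ab}^4=O(n^{-2})$. Only $O(n^3)$ pairs of off-diagonal entries are dependent, so $N^{-1}\sum_{a\ne b}w_{ab}^2$ has variance $O(n^{-1})$. The two normalized traces are therefore $m_1+O_P(n^{-1/2})$ and $m_1^2+m_2+O_P(n^{-1/2})$.
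\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:count}]
Work on the intersection of $\Omega$ and the event of Lemma~\ref{l:mom}. Neither depends on $\cL$. Fix $\cL$ with $L\le1/\eta$. Put $s=\{(1+\eta)m_2/\sqrt L\}^{1/2}$ and $\hat\Theta=\hat\kappa I+\hat sK$. Lemma~\ref{l:count} gives $\hat k_\cL=n_-([I,I,\hat\Theta]+\cE(\hat Y))-N$. Since $c\le m_2\le C$, Lemma~\ref{l:mom} gives
\begin{equation}\label{e:Theta}
\tfrac12\eta^5I\le\hat\Theta-m_1I-sK\le2\eta^5I .
\end{equation}

\emph{Step 1: comparison matrices.} For $0<\omega\le4\eta^4$ put $\tilde s^2=s^2-\sqrt L\,\omega^2$ and $\zeta=\omega/\tilde s^2$, and let
\[
H_0^\omega=\Bigl[I+\zeta\Sigma,\ I+\frac{\zeta}{\sqrt L}\Sigma,\ \Theta_\omega\Bigr],\qquad
\Theta_\omega=\begin{pmatrix}\sqrt L\,\omega&s\\ s&\omega\end{pmatrix},\qquad
\Theta_\omega^{-1}=\begin{pmatrix}-\zeta&s/\tilde s^2\\ s/\tilde s^2&-\sqrt L\,\zeta\end{pmatrix}.
\]
Here $\tilde s^2/s^2=1-O(\eta^7)$ and $\zeta\le C\sqrt L\,\omega$. We have $\beta\le m_2$ and $\bar\beta\le m_2/L$. Hence
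\[
\Xi_{11},\ \Xi_{22}\le C\eta^7,\qquad \Xi_{12}\Xi_{21}\le(1+\eta)^{-2}(s/\tilde s)^8 ,
\]
and $\det(I-\Xi)\ge\eta$. Also $\|(H_0^\omega)^{-1}\|\le CL^{1/4}\le1/\eta$. Thus $H_0^\omega$ is $(1/\eta)$-stable. Take $\eps=\eta^{10}$. Since $\rank\cE(A)\le2(L+1)k\le\eps^7n$, Lemma~\ref{l:sample} applies.

By the definition of $\cS_0$,
\[
H_0^\omega+\cS_0\{(H_0^\omega)^{-1}\}=\bigl[I,\ I,\ \Theta_\omega+\diag\{h(-\zeta),h(-\zeta/\sqrt L)\}\bigr].
\]
For $x\ge0$ we have $m_1-xm_2\le h(-x)\le m_1$. Moreover $\zeta m_2\le(1-\eta/2)\sqrt L\,\omega$. So the last block equals $m_1I+sK$ plus a diagonal matrix with entries in $[\omega\eta/2,\ \omega\eta^{-1/2}]$. By \eqref{e:Theta}, this block is at most $\hat\Theta$ when $\omega=\eta^6$, and at least $\hat\Theta$ when $\omega=4\eta^4$.

For $\alpha>0$ and $0\le\xi<s$ define
\begin{equation}\label{e:elim}
\begin{split}
\mathcal M(A,\alpha,\xi)&=n_-\bigl([\alpha I,\alpha I,\xi I+sK]+\cE(A)\bigr)-N\\
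&=n_+\bigl(A_\oplus\{(\xi I+sK)^{-1}\otimes I_N\}A_\oplus^\top-\alpha I\bigr).
\end{split}
\end{equation}
The second line follows by eliminating the last block. By Lemma~\ref{l:count}, $\mathcal M$ is nondecreasing in $A^\top A$ and nonincreasing in $\xi$, and
\[
\mathcal M(A,\alpha,0)=\#\{j:\ell_j>\alpha^2(1+\eta)m_2\sqrt L\}.
\]

\emph{Step 2: upper bounds.} Take $\omega=\eta^6$, $\alpha=1-2\eps$ and $\xi=\eta^6/2$. Then $H_0^\omega-2\eps I\ge[\alpha I,\alpha I,\xi I+sK]$. By Lemma~\ref{l:sample},
\[
\hat k_\cL\le\mathcal M(A,\alpha,\xi)\le\mathcal M(A,\alpha,0)\le\#\{j:\ell_j>m_2\sqrt L\}\le k .
\]
Next, $(\xi I+sK)^{-1}$ is a positive multiple of $sK-\xi I$. By \eqref{e:elim}, $\mathcal M(A,\alpha,\xi)$ is at most the positive index of the quadratic form $2s\,v^\top\bar v-\xi(\|v\|^2+\|\bar v\|^2)$, where $v$ and $\bar v$ range over the row spaces of $A$ and $A_\cL$. These spaces lie in the spans of the centred factor series and of their shifts. So the index is at most $\#\{j:r_j>\xi/s\}$. Since $\xi/s\ge\eta^7$, this proves \eqref{e:cca}.

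\emph{Step 3: lower bound.} Take $\omega=4\eta^4$, $\alpha=1+C\eta^3$ and $\xi=5\sqrt L\,\eta^4$. Then $H_0^\omega+2\eps I\le[\alpha I,\alpha I,\xi I+sK]$. Therefore
\[
\hat k_\cL\ge\mathcal M(A,\alpha,\xi)\ge\mathcal M(A_\eta,\alpha,\xi).
\]
We have $\|(\xi I+sK)^{-1}-(sK)^{-1}\|\le2\xi/s^2\le C\eta^3$ and $\|(A_\eta)_\oplus\|^2\le1/\eta$. By \eqref{e:elim},
\[
\hat k_\cL\ge\mathcal M(A_\eta,1+C\eta^2,0)\ge\#\{j:\ell_j^\eta>(1+2\eta)m_2\sqrt L\}.
\]

Finally, there are at most $n^{1/\eta}$ lag sets with $L\le1/\eta$. Each has an exceptional event of probability at most $2\exp(-n^{c_0})$. Since $1/\eta\le n^{c_0/10}$, a union bound completes the proof.
\end{proof}

\subsection{Proofs of the corollaries and of Proposition \ref{p:comp}}

We use the fact that $\lambda_j(Q\bar Q)$ is nondecreasing in each of $Q,\bar Q\ge0$.

\begin{proof}[Proof of Corollary~\ref{c:white}]
Assumption (C) holds. Also $\sum_j\theta_j=\tr(I-\Sigma)=o(n)$, which gives \eqref{e:rank}. The equation $N^{-1}\tr\Sigma\{u(t)I-t\Sigma\}^{-1}=1$ places $u(t)/(p/N+t)$ between the extreme eigenvalues of $\Sigma$. So, uniformly for bounded $t$,
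\[
u(t)=y+t+o(1),\qquad \|u(t)I-t\Sigma-yI\|\to0,\qquad e(t)=t/y+o(1).
\]
The slope of $\chi$ is at most $-(1+t)^{-2}$, so \eqref{e:chi} gives $t_*=t_c+o(1)$. The regularity condition holds because $x(t_*)=t_c/(y+t_c)+o(1)$. Moreover $\mu_j(t)/\mu_j\to1$, uniformly in $j$ and $t\le t_*$. Hence $1+1/t_j=(1+o(1))\max(\mu_j,\mu_c)$ uniformly in $j$. Substituting into $\psi$ and applying Theorem~\ref{t:eig} gives the result.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:cons}]
The rows of $O=N^{-1/2}(S_0^f)^{-1/2}(\bff_1,\dots,\bff_n)U$ form an orthonormal basis of the row space of $A$. So $A_\eta^\top A_\eta\ge\min(\theta_k,1/\eta)\,O^\top O$. Since $OJ^{-\tau}O^\top=C_\tau$, we get $\ell_k^\eta\ge\min(\theta_k,1/\eta)^2\lambda_k(\sum_{\tau\in\cL}C_\tau C_\tau^\top)$. Now apply \eqref{e:main}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:comp}]
We have $\mu_1\le(1+\theta_1/y)^2$ and $t_c<\sqrt y$. Part (i) follows from Corollary~\ref{c:white}.

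For (ii), write $A^\top A=\theta_1ff^\top$ with $\|f\|=1$. The sum of $J^{-\tau}ff^\top J^\tau$ over $m$ consecutive lags has the same norm as the $m\times m$ Toeplitz matrix of sample auto-correlations. Cutting $\cL$ into such blocks gives
\[
\limsup_n\|\av{A^\top A}\|\le\frac{2\theta}m\sum_{\tau=0}^{m-1}|\rho_\tau| .
\]
The right side tends to zero as $m\to\infty$, so $\mu_1\to1+\theta/y$. Also $t_c\to\sqrt y$ and $\Psi(\mu)\to y\mu\{y+1/(\mu-1)\}$. Corollary~\ref{c:white} gives the stated limits.

For (iii), $m_2\to y$ and $\ell_1^\eta=\ell_1\to\theta^2\sum_{\tau\in\cL}\rho_\tau^2$ for fixed $\cL$. Both claims follow from \eqref{e:main}.
\end{proof}

\end{document}
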